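# AOA-based Localization with an Unknown Smooth Measurement Model: Exact Asymptotic Efficiency Inside a Dense Planar Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider localization from angle of arrival (AOA) readings when the noise law, calibration, systematic bias and refraction are all unknown. If the sensors stay a fixed distance from the source, arbitrarily weak smooth refraction rules out consistent estimation. We therefore let $n$ independent random sensors surround finitely many separated sources in the plane. We assume that the joint law of position and reading is Hölder continuous away from the sources, is smooth of known order $\beta$ in the range to each source, and carries finite nonzero Fisher information about the bearing. Under these conditions, a two-step estimator of linear cost finds all sources and is asymptotically normal at rate $\sqrt{n\log n}$. Its efficiency relative to the Cramér–Rao lower bound for a known model is $\beta/(\beta+1)$, and for analytic models it attains that bound. A local minimax theorem shows that the constant is optimal even when only the refractive index is unknown. We also determine the cost of an unmodelled zone around the source, and show that in three dimensions the optimal error for finite $\beta$ is of order $n^{-(\beta+1)/(2\beta+3)}$.

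## 1 Introduction

Combining bearings is among the oldest ways to locate an emitter [1], and it suits large networks because the receivers need no common clock. Such networks are built in the hope that many inexpensive sensors can replace a few accurate ones. This paper asks how far that hope is justified when nobody has calibrated the sensors or surveyed the medium.

Earlier work falls into two groups. The first takes the form of the measurement model as given. Wang and Ho [2] reach the Cramér–Rao lower bound (CRLB) for small noise. Huang et al. [3] and Ma and Xia [4] analyse accuracy under random deployment. Hu et al. [5], our starting point, treat a fixed noise level. They assume straight rays, independent zero-mean Gaussian errors, and sensors kept apart from the source. They obtain asymptotic efficiency in $O(n)$ time from bias-eliminated least squares and a Gauss–Newton (GN) step.

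The second group relaxes the model. Gavish and Fogel [6] and Oispuu and Schikora [7] study biased bearing sensors. Chen and Mitra [8] localize from energy samples under an unknown decreasing propagation law, and prove error rates but not efficiency.

These results leave open what accuracy is possible when the errors depend on position in an unknown way. Such errors do not average out, so they matter more as the network grows. Our contributions are as follows.

1. If no sensor is within distance $R$ of the source, an unknown $C^\beta$ medium forces an error of order $R^{\beta+1}$, whatever the number of sensors (Theorem 1).
2. Suppose that i.i.d. planar sensors surround separated sources, and that their reports have an informative law, smooth of order $\beta$ in range (Assumptions 1–3). An estimator that is given $\beta$ but no model has efficiency $\beta/(\beta+1)$. For analytic models its efficiency is one (Theorem 3). The constant is optimal (Theorem 2).
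3. If those assumptions hold only beyond a known range $n^{-\gamma}$, with $0<\gamma\le1/2$, the optimal efficiency is $1-1/(2\gamma(\beta+1))$ whenever this is positive. Otherwise the optimal error is $n^{-\gamma(\beta+1)+o(1)}$ (Theorems 1–3).
4. Under the same assumptions in three dimensions, the efficiency is zero for every finite $\beta$, and we find the optimal error exponent (Theorem 4).

The constant has a simple explanation. A sensor at range $r$ carries information of order $r^{-2}$, so in the plane every octave of range contributes equally. Moving the source by $\delta$ changes the law at range $r$ by about $\|\delta\|/r$. The unknown model, in contrast, is a polynomial in $r$ up to $O(r^\beta)$. Weights that annihilate polynomials therefore expose a displacement of size $n^{-1/2}$ at all ranges below $n^{-1/(2\beta+2)}$. These ranges form a fraction $\beta/(\beta+1)$ of the octaves between the sensor spacing $n^{-1/2}$ and the size of the network.

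The closest statistical work is by Goldenshluger, Tsybakov and Zeevi [9]. They locate a blurred jump as the zero of a probe functional, and show that smoothness away from the jump governs the rate. Our 3-D rate has the form of theirs at ill-posedness index $1$. The plane is analogous to their borderline index $1/2$, where their bounds differ by a logarithmic factor.

Several ingredients are classical. The rate $\sqrt{n\log n}$ occurs in parametric families with logarithmically divergent information [10, 11]. Learning the score comes from adaptive estimation [12], and doing so with a growing number of moments follows Newey [13]. Our least favourable medium is a ray analogue of the coordinate changes used in cloaking [14].

Section 2 treats the plane, Section 3 treats space, and Section 4 concludes. Proofs are in Appendix A, and auxiliary results are in Appendix B.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\Rightarrow$ is convergence in distribution. $\mathbb S$ is the unit sphere of $\mathbb R^d$, with surface measure $d\omega$ and tangential gradient $\nabla_\omega$. The symbols $\tilde O$ and $\tilde O_p$ hide a fixed power of $\log n$. A $C^\beta$ function has bounded derivatives up to order $k=\lceil\beta\rceil-1$, and those of order $k$ are $(\beta-k)$-Hölder. Positive constants $c,C$ do not depend on $n$.

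## 2 2-D scenario

Section 3 uses the same constructions, so we keep the dimension $d\in\{2,3\}$ in the notation. Only Theorems 2 and 3 and Corollary 1 require $d=2$.

### 2.1 Problem formulation

Sensor $i$ reports its position $p_i$ and a reading $a_i$ in a compact set $\mathcal A\subset[-1,1]^m$. For example, an angle $\vartheta$ is recorded as $(\cos\vartheta,\sin\vartheta)$. The pairs $(p_i,a_i)$, $i\le n$, are i.i.d.

Reports come from the window $\mathcal P=[0,1]^d$. They have an unknown density $f(x,a)$ with respect to $dx\,\nu(da)$, where $\nu$ is an unknown finite measure. Some sensors may be silent, so $f$ may have mass less than one. Write $f(x)=f(x,\cdot)$, and let $\|\cdot\|_1$ be the norm of $L^1(\nu)$.

Let $L\ge1$ and $\alpha\in(0,1]$ be unknown constants. There is an unknown number $N\ge1$ of sources in $\mathcal P$, at distance at least $3/L$ from each other and from its boundary. Let $D(x)$ be the distance from $x$ to the nearest source.

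Sensors very near a source may be absent or saturated. We therefore assume only boundedness of $f$ within the *standoff distance*
$$r_n=n^{-\gamma},\qquad 0<\gamma\le 1/d .$$
The value $\gamma=1/d$ corresponds to the sensor spacing and covers networks with no standoff.

**Assumption 1.** For all $x$, $\|f(x)\|_1\le L$. Whenever $D(x),D(x')\ge r_n$,
$$\|f(x)-f(x')\|_1\le L\big(\|x-x'\|/D(x)\big)^\alpha. \tag{1}$$

**Assumption 2.** For each source $p^o$ there is a measurable function $g(\omega,a)\ge0$, continuously differentiable in $\omega$, such that
$$\|f(p^o+r\omega)-g(\omega,\cdot)\|_1\le Lr^\alpha\qquad(\omega\in\mathbb S,\ r_n\le r\le1/L). \tag{2}$$
Put $s=\nabla_\omega\log g$, with $s=0$ where $g=0$. The matrix $J=\iint ss^Tg\,d\omega\,d\nu$ is finite and nonsingular.

In the plane, $s$ is a multiple of the unit tangent $\omega^\perp$. A finite $J$ is then nonsingular as soon as it is nonzero, that is, as soon as the reports depend on the bearing at all.

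**Assumption 3** (smoothness $\beta\in(0,\infty]$). If $\beta$ is finite, then for each source $p^o$ there are integrable maps $g_k:\mathbb S\to L^1(\nu)$ such that
$$\Big\|f(p^o+r\omega)-\sum_{0\le k<\beta}r^kg_k(\omega)\Big\|_1\le Lr^\beta\qquad(\omega\in\mathbb S,\ r_n\le r\le1/L). \tag{3}$$
For $\beta=\infty$, we require (3) at every integer order $K\ge1$, with right side $L^{K^2}r^K$.

The density $f$, the sources and the $g_k$ may vary with $n$. The quantities $L,\alpha,N,\nu$ and the functions $g$ may not. **The estimator is given only $\beta$ and $\gamma$.**

These assumptions cover physical models. In a medium with refractive index $\eta$ on $\mathbb R^d$, the first-arrival ray minimizes the integral of $\eta$ with respect to arc length. Let $e_j(x)$ be the unit tangent at $x$ of the ray from source $j$.

**Proposition 1.** *Let $f(x)=F(x,e_1(x),\dots,e_N(x))$, where $F$ is a $C^\beta$ map from a neighbourhood of $\mathcal P\times\mathbb S^N$ into $L^1(\nu)$. There is an absolute constant $\epsilon_0>0$ such that (1)–(3) hold for every $\gamma$, with $\alpha=\min(\beta,1)$ and some $L$, in each of the following cases:*

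*(i) $\eta\equiv1$;*

*(ii) $N=1$, $\beta\ge2$, $\eta\in C^\beta$ and $\|\eta-1\|_{C^2}\le\epsilon_0$.*

*For $\beta=\infty$, read "real-analytic" for $C^\beta$. For finite $\beta$, the constant $L$ is uniform over bounded $C^\beta$ norms and uniformly separated interior sources.*

For example, a sensor may respond to one of several sources or to clutter, without saying which. Its bearing may pass through an unknown calibration curve, acquire a position-dependent bias and noise, and then be quantized. The resulting map $F$ only needs to be smooth and informative.

### 2.2 Asymptotic localizability

A weak lens around a source can make it appear to be elsewhere. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|z\|\le1/2$ and $0$ for $\|z\|\ge1$. Given a point $p^*$, a radius $R\le1$ and a vector $\delta$, put
$$y=x-p^*,\qquad \tau(x)=\|y-\chi(y/R)\delta\|,\qquad \eta=\|\nabla\tau\|, \tag{4}$$
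with $\eta(p^*+\delta)=1$.

**Lemma 1.** *Let $\|\delta\|\le cR$, with $c$ small enough. Then $\eta$ is smooth, and $\|\eta-1\|_{C^\beta}\le C_\beta\|\delta\|R^{-\beta-1}$ for every finite $\beta$. The direction $e_\delta$ of the rays from $p^*+\delta$ satisfies*
$$e_\delta=\frac{y-\delta}{\|y-\delta\|}\ \text{ if }\|y\|\le\frac R2,\qquad e_\delta=\frac y{\|y\|}\ \text{ if }\|y\|\ge R,\qquad \Big\|e_\delta-\frac y{\|y\|}\Big\|\le\frac{C\|\delta\|}{\|y\|}. \tag{5}$$

**Theorem 1.** *Suppose that there is one source, and that the data depend on the source and the medium only through the ray directions at the sensors. Suppose that no reporting sensor is within distance $R\le1$ of $p^*$. Let $\beta<\infty$ and $0<\epsilon\le1$.*

*Then all source positions within $c_\beta\epsilon R^{\beta+1}$ of $p^*$ produce the same law of the data, in suitable smooth media with $\|\eta-1\|_{C^\beta}\le\epsilon$. For every $n$, every estimator errs by at least $c_\beta\epsilon R^{\beta+1}$ with probability at least $1/2$ in one of these models.*

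Noncollinearity gives localizability in the exact model of [5]. In an unknown medium, the sensors must also approach the source.

### 2.3 Information bound

We prove the lower bounds in a submodel where only the source and the refractive index are unknown.

**Assumption 4** (for lower bounds only). There is one source, and $f(x,a)=F(x,e(x),a)$ for a known, positive, continuous $F$ that is smooth in the sense of Proposition 1. The sensor density $\int F(x,\omega,a)\,\nu(da)$ does not depend on $\omega$. The $\omega$-derivatives of $\log F$ up to order three are continuous on $\mathcal P\times\mathbb S\times\mathcal A$. At a fixed interior point $p^*$, the function $g=F(p^*,\cdot,\cdot)$ has nonsingular $J$.

Uniformly scattered planar sensors with wrapped Gaussian or von Mises noise satisfy this assumption.

Let $\mathbb P_{R,\delta}$ be the law of the data for the source $p^*+\delta$ in the medium (4). If $\gamma<1/d$, the sensors within $r_n/2$ of $p^*$ are made silent. If $\gamma=1/d$, none is silenced.

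**Lemma 2.** *Under Assumption 4, let $\beta<\infty$, $R\to0$ and $\|\delta\|\le\min(R^{\beta+1},r_n/2)$. For large $n$, the models $\mathbb P_{R,\delta}$ satisfy Assumptions 1–3 with fixed constants and with $g=F(p^*,\cdot,\cdot)$.*

The planar problem is governed by
$$\Lambda=\gamma-\frac1{2\beta+2},\qquad\text{with }\Lambda=\gamma\text{ if }\beta=\infty. \tag{6}$$
For $\Lambda>0$ and $t\in\mathbb R^2$, put $p_t=p^*+t/\sqrt{\Lambda n\log n}$.

For finite $\beta$, let $\mathbb P_t=\mathbb P_{R,\,p_t-p^*}$ with $R=n^{-1/(2\beta+2)}$. By Lemma 1, these media satisfy $\|\eta-1\|_{C^\beta}\to0$. For $\beta=\infty$, let $\mathbb P_t$ have the source $p_t$, the medium $\eta\equiv1$, and the same silent sensors.

**Theorem 2.** *Let $d=2$ and $\Lambda>0$, and suppose that Assumption 4 holds. Let $\mathcal L\ge0$ be continuous and even, with convex sublevel sets. Every estimator $\widehat p_n$ satisfies*
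$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{\|t\|\le B}\mathbb E_t\,\mathcal L\Big(\sqrt{\Lambda n\log n}\,(\widehat p_n-p_t)\Big)\ \ge\ \mathbb E\,\mathcal L(Y),\qquad Y\sim\mathcal N(0,J^{-1}).$$

When $\beta=\infty$, everything in this family is known except the source. The resulting covariance $(\gamma n\log n\,J)^{-1}$ is asymptotically the inverse Fisher information of the sensors beyond range $r_n$. We call it the *known-model CRLB*.

The next result explains why an efficient estimator must be given $\beta$.

**Corollary 1.** *In the setting of Theorem 2, let $\beta<\beta'\le\infty$, and let primes refer to $\beta'$. Suppose that $\sqrt{\Lambda'n\log n}\,(\widehat p_n-p'_t)\Rightarrow\mathcal N(0,J^{-1})$ under every $\mathbb P'_t$. Then, under $\mathbb P_t$,*
$$\sqrt{\Lambda n\log n}\,(\widehat p_n-p_t)\Rightarrow\mathcal N\Big(-\big(1-\tfrac{\Lambda}{\Lambda'}\big)t,\ \tfrac{\Lambda}{\Lambda'}J^{-1}\Big).$$
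*In particular, the asymptotic bias is unbounded in $t$.*

### 2.4 Asymptotically efficient two-step estimator

#### 2.4.1 Initial estimator

The first step looks for points where the law of the reports changes abruptly. Partition $\mathcal P$ into cubic cells of side $b=1/\lfloor(r_n\log^3n)^{-1}\rfloor$, and put $n_0=\lfloor n/\log n\rfloor$. List the monomials $\varphi_1,\varphi_2,\dots$ in $a$ by increasing degree. For each cell $Q$ and each $k\le\lceil\log n\rceil$, compute
$$\widehat\mu_k(Q)=\frac1{n_0b^d}\sum_{i\le n_0,\ p_i\in Q}\varphi_k(a_i).$$

Flag $Q$ if $|\widehat\mu_k(Q)-\widehat\mu_k(Q')|>1/\log n$ for some $k$ and some cell $Q'$ sharing a face with $Q$. Then repeatedly output the centre of a flagged cell and remove all flags within distance $1/\log n$ of it.

**Proposition 2.** *Under Assumptions 1–2, with probability tending to one, this procedure outputs exactly $N$ points, one within $\tilde O(r_n)$ of each source.*

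#### 2.4.2 Bias-eliminating Gauss–Newton refinement

Put $\lambda=\exp\sqrt{\log n}$. Let $K=\lceil\beta\rceil$ for finite $\beta$. For $\beta=\infty$, let $K=\lceil\sqrt{\log\log n}\,\rceil$, and read $K$ for $\beta$ in (7) and in the bounds of Appendices A.5 and A.6. In the plane, choose the inner and outer radii
$$\rho=\lambda r_n,\qquad h=\begin{cases}\lambda^{-1}n^{-1/(2\beta+2)},&\Lambda>0,\\ 2\rho,&\Lambda\le0.\end{cases} \tag{7}$$

Lemma B1 gives an explicit cutoff $\kappa$ with $K$ vanishing moments. Define
$$\ell=\log(h/\rho),\qquad w(r)=\frac{\kappa(r/h)-\kappa(r/\rho)}{\ell\,r^{d-1}} .$$
This weight is supported on $[\rho/2,h]$. Frullani's integral and Lemma B1 give
$$\int_0^\infty w(r)\,r^{d-2}dr=1,\qquad\int_0^\infty w(r)\,r^{k+d-1}dr=0\quad(0\le k<K). \tag{8}$$
The first identity retains the effect of a displacement. The second removes the polynomial in (3), whatever its coefficients are.

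Let $M=\lceil\log n\rceil$, and let $\phi(\omega,a)\in\mathbb R^M$ list the first $M$ monomials in $(\omega,a)$ by increasing degree. Define the $M\times d$ matrix
$$\Gamma=(d-1)\phi\,\omega^T-\nabla_\omega\phi .$$
Fix a continuously differentiable $v_0\ge0$, supported on $[1/2,1]$, with $\int v_0(r)r^{d-1}dr=1$. Put $v(r)=h^{-d}v_0(r/h)$.

For a candidate position $q$, let $\phi_i$ and $\Gamma_i$ be the values at $\big((p_i-q)/\|p_i-q\|,\ a_i\big)$. Set
$$T(q)=\frac1n\sum_iw(\|p_i-q\|)\,\phi_i,\qquad\widehat G(q)=\frac1n\sum_iv(\|p_i-q\|)\,\Gamma_i,$$
$$\widehat\Sigma(q)=\frac1n\sum_iv(\|p_i-q\|)\,\phi_i\phi_i^T+\frac1MI_M .$$
The vector $T$ is nearly centred at a source. The matrix $\widehat G$ estimates its Jacobian, and $\widehat\Sigma$ estimates its covariance up to scale.

#### 2.4.3 Complete procedure

**Algorithm 1.** The input is the data, $\beta$ and $\gamma$.

1. Compute the initial points of Section 2.4.1.
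2. At each initial point $q_0$, compute $\widehat A=(\widehat G^T\widehat\Sigma^{-1}\widehat G)^{-1}\widehat G^T\widehat\Sigma^{-1}$. Set $\widehat A=0$ if the inverse does not exist.
3. Perform $\lceil\log n\rceil$ steps $q_{k+1}=q_k-\widehat A\,T(q_k)$, and output the last iterate $\widehat p_n$.

**Theorem 3.** *Let $d=2$, and suppose that Assumptions 1–3 hold. With probability tending to one, Algorithm 1 returns exactly one estimate per source and uses $O(n)$ arithmetic operations. The estimate $\widehat p_n$ of a source $p^o$ has the following properties.*

*(i) If $\Lambda>0$, then*
$$\sqrt{\Lambda n\log n}\,(\widehat p_n-p^o)\Rightarrow\mathcal N(0,J^{-1}).$$

*(ii) If $\Lambda\le0$, then $\widehat p_n-p^o=O_p\big(n^{-\gamma(\beta+1)+o(1)}\big)$.*

The model may vary with $n$, so the convergence is uniform over models that share $L,\alpha,N,\nu$ and the functions $g$. These include the families of Theorem 2, by Lemma 2 for finite $\beta$ and by the proof of Proposition 1(i) for $\beta=\infty$. Part (i) therefore attains the bound of Theorem 2 for every bounded loss. Theorem 1 with $R=r_n/2$ shows that the exponent in (ii) is optimal.

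For $\Lambda>0$, the optimal efficiency relative to the known-model CRLB is thus
$$\frac\Lambda\gamma=1-\frac1{2\gamma(\beta+1)} .$$
It equals $\beta/(\beta+1)$ when there is no standoff. It equals one for analytic models, for every $\gamma\in(0,1/2]$.

As an example, take uniform sensors with no standoff, and smooth additive bearing noise with Fisher information $\iota$. Then $J=\pi\iota I_2$, and the asymptotic covariance has trace
$$\frac{4(1+1/\beta)}{\pi\iota\,n\log n}.$$

## 3 3-D scenario

In space, the integral of $r^{-2}$ converges at the source. The known-model CRLB is then of order $1/n$, and most of the information lies at large ranges, where an unknown medium can imitate a displacement.

Algorithm 1 needs only new radii. Take $h=2\rho=n^{-1/(2\beta+3)}$ if $\gamma>1/(2\beta+3)$. Otherwise take $h=2\rho=2\lambda r_n$.

**Theorem 4.** *Let $d=3$ and $\beta<\infty$, and put $\zeta=(\beta+1)\min\{\gamma,\,1/(2\beta+3)\}$.*

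*(i) Under Assumptions 1–3, with probability tending to one, Algorithm 1 returns exactly one estimate per source in $O(n)$ operations. Its error is $O_p(n^{-\zeta+o(1)})$. If $\gamma>1/(2\beta+3)$ and $M$ is held at a sufficiently large constant, depending on the functions $g$, the error is $O_p(n^{-\zeta})$.*

*(ii) Under Assumption 4, for every $\epsilon>0$ there is $c>0$ with the following property. For large $n$, every estimator errs by at least $cn^{-\zeta}$ with probability at least $1/3$, under some model of Lemma 2 with $\|\eta-1\|_{C^\beta}\le\epsilon$.*

Since $\zeta<1/2$, no positive efficiency is possible. The theorem concerns responses that are smooth on the whole sphere, such as von Mises–Fisher noise. Independent azimuth and elevation errors, as in [5], are singular on the vertical line through the source and fall outside Assumption 1.

## 4 Conclusion

With an unknown smooth measurement model, the accuracy of AOA localization depends on how closely the sensors approach the source. At a fixed distance, consistency is impossible. Inside a dense random planar network, under Assumptions 1–3 with no standoff, ignorance of the model multiplies the optimal variance by exactly $1+1/\beta$. For analytic models it has no first-order cost.

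These results are asymptotic in $\log n$, so convergence can be slow. The tuning sequences were chosen to keep the proofs short, and we make no claim about moderate sample sizes. Finite-sample tuning and deterministic deployments remain to be studied.

## Appendix A: Proofs of results

### A.1 Proof of Proposition 1

(i) Here $e_j(x)$ is the unit vector from source $j$ to $x$, so $\|e_j(x)-e_j(x')\|\le2\|x-x'\|/D(x)$. Since $F$ is $\alpha$-Hölder and $D\le\sqrt d$, we obtain (1).

Along $x=p^o+r\omega$, the direction from $p^o$ is the constant $\omega$. The other arguments of $F$ extend holomorphically in $r$ to a disc independent of $\omega$. Taylor's formula at $r=0$ gives (2) and (3). For analytic $F$, Cauchy's estimates bound the remainder of order $K$ by $(Cr)^K$. All these bounds are locally uniform in the source positions.

(ii) Put $u=\log\eta$. Write a minimizing ray to $p^o+r\omega$ as $p^o+rz(t)$, $0\le t\le1$, with constant optical speed. Comparison with the straight segment gives $\|\dot z\|\le2$. The geodesic equation is
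$$\ddot z=(\dot z^T\dot z)V_r(z)-2\big(V_r(z)^T\dot z\big)\dot z,\qquad V_r(z)=r\nabla u(p^o+rz),$$
with $z(0)=0$ and $z(1)=\omega$.

Integrating twice turns this into a fixed-point equation on the set of continuously differentiable curves with $z(0)=0$ and $\sup\|\dot z\|\le3$. For $r\le\sqrt d$, the supremum and the Lipschitz constant of $V_r$ are $O(\epsilon_0)$. The map is therefore a contraction when $\epsilon_0$ is small. Its unique fixed point is Lipschitz in $\omega$ and in $V_r$, measured in the supremum norm on $\{\|z\|\le3\}$.

Hence $e(p^o+r\omega)=\dot z(1)/\|\dot z(1)\|$ is Lipschitz in $(r,\omega)$ and equals $\omega$ at $r=0$. This proves (1) and (2).

If $u$ is analytic, the same map is a holomorphic contraction on complex curves for small complex $r$, uniformly in $\omega$. Then $e$ is holomorphic in $r$, and (3) follows as in (i). For finite $\beta$, replace $u$ by its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $p^o$. For small $r$, this changes $V_r$, and hence $e$ and $f$, by $O(r^\beta)$. The polynomial is analytic, so (3) follows again. ∎

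### A.2 Proofs of Lemma 1, Theorem 1 and Lemma 2

*Lemma 1.* Put $z=y/R$. Then $\nabla\tau=\nabla_z\|z-\chi(z)\delta/R\|$. On $1/4\le\|z\|\le2$, this is smooth in $(z,\delta/R)$ for small $\|\delta\|/R$, and it equals $z/\|z\|$ at $\delta=0$. Thus $\nabla\tau-z/\|z\|$ and $\eta-1$ are $O(\|\delta\|/R)$ there, and so is each of their $z$-derivatives. Outside $1/2\le\|z\|\le1$ we have $\eta=1$. Rescaling gives the $C^\beta$ bound.

Since $\eta=\|\nabla\tau\|$, every path from $p^*+\delta$ to $x$ has optical length at least $\tau(x)$. Equality holds exactly for paths that follow $\nabla\tau$. Such a path exists: since $\|\nabla\tau\|\ge1/2$, the gradient line followed backwards from $x$ reaches the only zero of $\tau$, which is $p^*+\delta$. Therefore $e_\delta=\nabla\tau/\|\nabla\tau\|$, and (5) follows. ∎

*Theorem 1.* If $\|\delta\|\le c_\beta\epsilon R^{\beta+1}$, the medium (4) is admissible. By (5), the directions at all reporting sensors do not depend on $\delta$. Take $\delta$ of maximal length. An estimate cannot be at distance less than $\|\delta\|$ from both $p^*+\delta$ and $p^*-\delta$, which proves the last claim. ∎

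*Lemma 2.* The silent ball lies in $\{D<r_n\}$. The proof of Lemma 1 gives $\|\nabla e_\delta\|\le C/D$. This yields (1) when $\|x-x'\|\le D(x)/2$, and boundedness yields it otherwise.

The field $e_\delta$ equals the straight-ray field from $p^*+\delta$ where $D\le R/3$. Elsewhere the two differ by at most $C\|\delta\|/R\le CR^\beta\le CD^\beta$. Since $F$ is Lipschitz in the direction, $f$ differs from the straight-ray model by $O(D^\beta)$ in $L^1(\nu)$.

Proposition 1(i) now gives (2) and (3). Replacing $F(p^*+\delta,\cdot,\cdot)$ by $F(p^*,\cdot,\cdot)$ in (2) costs $O(\|\delta\|^\alpha)$, which is $O(r^\alpha)$ for $r\ge r_n$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Work under $\mathbb P_0$. Fix $t$ and put $\delta=p_t-p^*$. Write $x-p^*=r\omega$, where $\omega$ has angle $\theta$. A subscript $i$ denotes evaluation at sensor $i$.

Let $S$ and $H$ be the first and second derivatives of $\log F$ in the angle of its direction argument, evaluated at $(x,\omega,a)$. Both are bounded. By Assumption 4,
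$$\mathbb E[S\mid x]=0,\qquad\mathbb E[H\mid x]=-\mathbb E[S^2\mid x].$$
The function $j(x,\theta)=\int S^2F\,d\nu$ is continuous, and $J=\int j(p^*,\theta)\,\omega^\perp\omega^{\perp T}d\theta$.

Set $r_*=r_n/2$ if $\gamma<1/2$, and $r_*=n^{-1/2}(\log n)^{-1/4}$ if $\gamma=1/2$. With probability tending to one, no reporting sensor has $r<r_*$. We may therefore restrict all sums and expectations to $r\ge r_*$. Also $\|\delta\|/r_*\to0$.

Set $R_*=R/2$ for finite $\beta$, and let $R_*$ be a small constant for $\beta=\infty$. In all cases $\log(R_*/r_*)\sim\Lambda\log n$.

Let $u(x)$ be the signed angle from $\omega$ to the ray direction under $\mathbb P_t$. By (5), or directly when $\eta\equiv1$,
$$u=-\frac{\delta^T\omega^\perp}r+O\Big(\frac{\|\delta\|^2}{r^2}\Big)\quad(r_*\le r\le R_*),\qquad\int_{\mathcal P\cap\{r>R_*\}}u^2dx=O(\|\delta\|^2). \tag{A1}$$
Moreover $\bar u=\sup_{r\ge r_*}|u|\to0$. Integrating in polar coordinates and using the continuity of $j$ gives $n\mathbb Eu^2=O(1)$ and $n\mathbb E[u^2S^2]\to t^TJt$.

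By Taylor's formula,
$$\log\frac{d\mathbb P_t}{d\mathbb P_0}=\sum_iu_iS_i+\frac12\sum_iu_i^2H_i+O\Big(\bar u\sum_iu_i^2\Big).$$
The last term is $o_p(1)$. The sum $\sum u_i^2H_i$ has mean tending to $-t^TJt$ and variance $O(\bar u^2)$.

Define
$$Z_n=-\frac1{\sqrt{\Lambda n\log n}}\sum_{r_*\le\|p_i-p^*\|\le R_*}\frac{\omega_i^\perp S_i}{\|p_i-p^*\|}.$$
By (A1), the difference $\sum u_iS_i-t^TZ_n$ has mean zero and variance $O(n\|\delta\|^2+n\|\delta\|^4/r_*^2)=o(1)$. The summands of $Z_n$ are independent, centred and uniformly $o(1)$, and its covariance tends to $J$. Lindeberg's theorem gives $Z_n\Rightarrow\mathcal N(0,J)$. Lemma B3(i) now proves Theorem 2.

For the corollary, the two families share $\mathbb P_0$. Lemma B3(ii) gives
$$\sqrt{\Lambda n\log n}\,(\widehat p_n-p^*)=\sqrt{\Lambda/\Lambda'}\,J^{-1}Z_n'+o_p(1).$$
The sum defining $Z_n'$ contains every sensor that occurs in $Z_n$. The pair is therefore asymptotically normal with cross-covariance $\sqrt{\Lambda/\Lambda'}\,J$. By Lemma B3(iii), the left side has limiting mean $(\Lambda/\Lambda')t$ under $\mathbb P_t$. Subtracting $t$ finishes the proof. ∎

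### A.4 Proof of Proposition 2

Put $\mu_k(Q)=\mathbb E\widehat\mu_k(Q)$, the average of $\int\varphi_kf(x)\,d\nu$ over $x\in Q$. Each summand in $\widehat\mu_k(Q)$ is bounded by one and has variance at most $Lb^d$. Also $n_0b^d\ge\frac12\log^5n$. Bernstein's inequality gives
$$\mathbb P\Big(|\widehat\mu_k(Q)-\mu_k(Q)|>\frac1{4\log n}\Big)\le2\exp(-c\log^3n).$$
There are $O(n\log n)$ pairs $(k,Q)$. With probability tending to one, none of these events occurs, and we assume this from now on.

Suppose that two adjacent cells are both farther than $b(\log n)^{2/\alpha}$ from all sources. By (1), their means differ by at most $L/\log^2n$, so this pair raises no flag. Every flagged cell is thus within $\tilde O(r_n)$ of a source.

Now fix a source $p^o$, and put $m_k(\omega)=\int\varphi_k\,g(\omega,\cdot)\,d\nu$. Some $m_k$ is nonconstant. Otherwise, since polynomials determine finite measures on $\mathcal A$, the measures $g(\omega,\cdot)\,d\nu$ would all coincide. Continuity in $\omega$ would then make $g(\cdot,a)$ constant for almost every $a$, giving $J=0$.

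Choose $k,\omega,\omega'$ with $|m_k(\omega)-m_k(\omega')|=3c>0$. Consider the cells containing $p^o+Bb\omega$ and $p^o+Bb\omega'$. By (1) and (2), their means differ from $m_k(\omega)$ and $m_k(\omega')$ by at most $L(\sqrt d/B)^\alpha+L(Bb)^\alpha$. This is at most $c$ for a large constant $B$ and all large $n$.

The two cells are joined by a chain of $O(B)$ adjacent cells. Some adjacent pair in the chain has means differing by at least $c/(CB)$, and so raises a flag.

Thus the flags form $N$ nonempty groups of diameter $\tilde O(r_n)=o(1/\log n)$, at distances bounded away from zero. The procedure outputs one point from each group. ∎

### A.5 Linearization of the refinement

Fix a source $p^o$. Let $G,\Sigma,J_M,\psi$ be as in Lemma B2, and put $A=J_M^{-1}G^T\Sigma^{-1}$. Then $AG=I_d$. Since $\|\Sigma^{-1}\|\le M$ and $J_M\to J$, we have $\|A\|=\tilde O(1)$.

**Lemma A1.** *Let $d\in\{2,3\}$, and suppose that Assumptions 1–3 hold. Suppose that*
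$$\lambda r_n\le\rho\le h/2,\qquad h\le1/\lambda,\qquad\xi_n:=h^{\beta+1}+(n\rho^{d-2})^{-1/2}=O(r_n).$$
*Then $\mathbb ET(p^o)=\tilde O(h^{\beta+1})$, $T(p^o)=\tilde O_p(\xi_n)$, and*
$$\widehat p_n-p^o=-A\,T(p^o)+\tilde O_p(\lambda^{-\alpha/2}\xi_n). \tag{A2}$$
*This also holds for a sufficiently large constant $M$. In that case, if $\beta<\infty$ and $h=2\rho$, then $T(p^o)=O_p(\xi_n)$.*

*Proof.* Note that $\lambda$ exceeds every power of $\log n$, whereas $M$, $C^K$ and $L^{K^2}$ are $\tilde O(1)$.

Put $W(y,a)=w(\|y\|)\,\phi(y/\|y\|,a)$, so that $T(q)=n^{-1}\sum_iW(p_i-q,a_i)$. The monomials have degree at most $M$. Together with Lemma B1, this gives
$$\sup_a\|\nabla_y^kW(y,a)\|\le\tilde O(1)\,\|y\|^{1-d-k}\,\mathbf 1_{\{\rho/2\le\|y\|\le h\}},\qquad k=0,1,2. \tag{A3}$$

*Step 1: the value at the source.* Compute $\mathbb ET(p^o)$ in polar coordinates and insert (3). By (8), each polynomial term integrates to zero. The remainder is at most
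$$\tilde O(1)\int_0^hr^\beta dr=\tilde O(h^{\beta+1}).$$
By (A3), the variance is at most
$$\frac{\tilde O(1)}n\int_{\rho/2}^hr^{1-d}dr=\tilde O\big(1/(n\rho^{d-2})\big).$$
No logarithms occur in these two bounds when $M$, $K$ and $h/\rho$ are constant.

*Step 2: the Jacobian at the source.* At $y=r\omega$,
$$\nabla_yW=w'(r)\,\phi\,\omega^T+r^{-1}w(r)\,\nabla_\omega\phi .$$
Integration by parts and (8) give $-\int w'(r)r^{d-1}dr=d-1$. Hence, by Lemma B2,
$$-\iint\nabla_yW(y,a)\,g(y/\|y\|,a)\,dy\,d\nu=\iint\Gamma g\,d\omega\,d\nu=G .$$
By (2) and (A3), replacing $g$ by $f$ changes this by $\tilde O(h^\alpha)$. The variance of $\nabla T(p^o)$ is $\tilde O(1/(n\rho^d))$, and $n\rho^d\ge\lambda^2$. Therefore $\nabla T(p^o)=G+\tilde O_p(\lambda^{-\alpha})$.

Similarly, (2) and $\int v(r)r^{d-1}dr=1$ show that $\widehat G(p^o)$ and $\widehat\Sigma(p^o)$ have means $G+\tilde O(h^\alpha)$ and $\Sigma+\tilde O(h^\alpha)$. Their variances are $\tilde O(1/(nh^d))$.

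*Step 3: uniformity.* Put $\Delta=\lambda^{1/2}r_n$, so that $\Delta/\rho\le\lambda^{-1/2}$. Let $y_i=p_i-p^o$. By (A3),
$$\sup_{\|q-p^o\|\le\Delta}\|\nabla^2T(q)\|\le\frac{\tilde O(1)}n\sum_i\|y_i\|^{-d-1}\mathbf 1_{\{\rho/4\le\|y_i\|\le2h\}}.$$
The right side has mean $\tilde O(1/\rho)$.

On the same ball, the derivatives of $\widehat G$ and $\widehat\Sigma$ are bounded by $\tilde O(h^{-d-1})\,n^{-1}\#\{i:\|y_i\|\le2h\}$. This has mean $\tilde O(1/h)$. Markov's inequality and Step 2 yield
$$\sup_{\|q-p^o\|\le\Delta}\Big(\|\nabla T(q)-G\|+\|\widehat G(q)-G\|+\|\widehat\Sigma(q)-\Sigma\|\Big)=\tilde O_p(\lambda^{-\alpha/2}). \tag{A4}$$

By Proposition 2, $q_0$ lies in this ball with probability tending to one. Since (A4) is uniform, it applies to the data-dependent point $q_0$. Both $\Sigma^{-1}$ and $\widehat\Sigma^{-1}$ have norm at most $M$, and $J_M^{-1}$ is bounded. Hence $\widehat A-A=\tilde O_p(\lambda^{-\alpha/2})$.

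*Step 4: contraction.* Put $\delta_k=q_k-p^o$. If $\|\delta_k\|\le\Delta$, then
$$\delta_{k+1}=-\widehat A\,T(p^o)+\Big(I_d-\widehat A\int_0^1\nabla T(p^o+t\delta_k)\,dt\Big)\delta_k. \tag{A5}$$
By (A4), the matrix in parentheses has norm at most some $c_n=\tilde O_p(\lambda^{-\alpha/2})$ that does not depend on $k$.

Since $\xi_n=O(r_n)$, with probability tending to one we have $c_n\le1/3$ and $\|\widehat AT(p^o)\|\le\Delta/2$. All iterates then stay in the ball, and
$$\|\delta_k\|\le\tfrac32\|\widehat AT(p^o)\|+3^{-k}\Delta .$$
At $k=\lceil\log n\rceil-1$, this is $\tilde O_p(\xi_n)$. One more use of (A5), followed by replacing $\widehat A$ with $A$, gives (A2). ∎

### A.6 Proof of Theorem 3

The number of outputs is given by Proposition 2.

(i) The radii (7) satisfy the conditions of Lemma A1, with $\xi_n\le2n^{-1/2}\le2r_n$. Also $\ell\sim\Lambda\log n$. Thus
$$\sqrt{n\ell}\,(\widehat p_n-p^o)=-J_M^{-1}\sum_iX_i+o_p(1),\qquad X_i=\sqrt{\ell/n}\;w(\|y_i\|)\,\psi(y_i/\|y_i\|,a_i).$$
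The $X_i$ are i.i.d. Their sum has mean $\tilde O(\sqrt n\,h^{\beta+1})=\tilde O(1/\lambda)$. Each is bounded by $\tilde O(1/(\sqrt n\rho))=\tilde O(1/\lambda)$.

The function $\kappa(r/h)-\kappa(r/\rho)$ equals one on $[\rho,h/2]$. It is bounded by $C^K$ on the two remaining octaves of its support. Since $C^{2K}=o(\log n)$,
$$\ell\int w(r)^2r\,dr=1+O(C^{2K}/\ell)\to1 .$$
By (2) and Lemma B2,
$$n\,\mathbb E[X_1X_1^T]=\Big(\ell\int w(r)^2r\,dr\Big)\Big(\iint\psi\psi^Tg\,d\omega\,d\nu+\tilde O(h^\alpha)\Big)\to J .$$
Lindeberg's theorem gives $\sum X_i\Rightarrow\mathcal N(0,J)$. Since $J_M\to J$, part (i) follows.

(ii) Here $n^{-1/2}\le r_n^{\beta+1}$. Hence $\xi_n=O((\lambda r_n)^{\beta+1})=o(r_n)$, and Lemma A1 gives the claim because $\lambda=n^{o(1)}$.

*Cost.* Each monomial is obtained from an earlier one by one multiplication. The initial step therefore costs $O((n_0+b^{-d})\log n)=O(n)$. One pass per source collects the sensors within $2h$ of $q_0$. On the event of Step 4, no other sensor enters the refinement. There are $O_p(nh^d)$ such sensors, and each costs $\tilde O(1)$ operations over all iterations. Since $h\le1/\lambda$, the total for the iterations is $o_p(n)$. ∎

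### A.7 Proof of Theorem 4

(i) The number of outputs and the cost follow as in A.6.

If $\gamma>1/(2\beta+3)$, then $\xi_n=O(n^{-\zeta})$. Here $\zeta>1/3\ge\gamma$, so $\xi_n=o(r_n)$.

Otherwise $(nr_n)^{-1/2}\le r_n^{\beta+1}$. Then $\xi_n=O((\lambda r_n)^{\beta+1})$, which is $n^{-\zeta+o(1)}$ and $o(r_n)$.

In both cases Lemma A1 gives the error bound. Its last sentence gives the claim for constant $M$.

(ii) If $\gamma\le1/(2\beta+3)$, apply Theorem 1 with $R=r_n/2$.

Otherwise take $R=n^{-1/(2\beta+3)}$ and $\|\delta\|=c_1R^{\beta+1}$. For small $c_1$, Lemma 1 gives $\|\eta-1\|_{C^\beta}\le\epsilon$, and Lemma 2 applies.

Under Assumption 4, the directional score is centred and the second directional derivatives of $\log F$ are bounded. The Kullback–Leibler divergence between the laws of a reading at directions $e$ and $e'$ is therefore at most $C\|e-e'\|^2$. By (5),
$$\mathrm{KL}(\mathbb P_{R,0},\mathbb P_{R,\delta})\le Cn\int_{\|y\|\le R}\frac{\|\delta\|^2}{\|y\|^2}\,dy\le Cn\|\delta\|^2R=Cc_1^2 .$$
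For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/3$. Under one of these two laws, any estimator then errs by at least $\|\delta\|/2$ with probability at least $1/3$. ∎

## Appendix B: Auxiliary results

**Lemma B1.** *For every $K\ge1$ there is a twice continuously differentiable, piecewise polynomial function $\kappa$ on $[0,\infty)$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, and satisfies*
$$\int_0^\infty t^k\kappa(t)\,dt=0\quad(0\le k<K),\qquad|\kappa|+|\kappa'|+|\kappa''|\le C^K,$$
*where $C$ is an absolute constant.*

*Proof.* We use the standard cutoff built from repeated box convolutions [15, §1.3]. Let $U(t)$ be the probability that $1/2$, plus a sum of $K+3$ independent uniform variables on $[0,1/(2K+6)]$, exceeds $t$. Then $U=1$ on $[0,1/2]$ and $U=0$ on $[1,\infty)$.

The function $U$ has $K+2$ continuous derivatives. Each derivative turns one box kernel into a difference quotient, so $|U^{(j)}|\le B^j$ for $j\le K+2$, where $B=4(K+3)$. Define
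$$\kappa(t)=\frac1{K!}\frac{d^K}{dt^K}\big(t^KU(t)\big).$$
This has the stated values on $[0,1/2]$ and $[1,\infty)$. The derivatives of $t^KU$ of order less than $K$ vanish at $0$ and $1$. Repeated integration by parts therefore gives the vanishing moments. For $i\le2$, Leibniz's rule gives
$$|\kappa^{(i)}|\le\sum_{j=i}^{K+i}\binom{K+i}j\frac{B^j}{(j-i)!}\le2^{K+i}B^i\exp(B)\le C^K.\qquad∎$$

**Lemma B2.** *Under Assumptions 1–2, with integrals taken against $d\omega\,d\nu$, define*
$$G=\iint\phi s^Tg,\qquad\Sigma=\iint\phi\phi^Tg+\frac1MI_M,\qquad J_M=G^T\Sigma^{-1}G,\qquad\psi=G^T\Sigma^{-1}\phi .$$
*Then $G=\iint\Gamma g$. As $M\to\infty$, we have $J_M\to J$, and $\psi\to s$ in $L^2(g\,d\omega\,d\nu)$.*

*Proof.* Every continuously differentiable function $\Phi$ on $\mathbb S$ satisfies $\int\nabla_\omega\Phi\,d\omega=(d-1)\int\Phi\,\omega\,d\omega$. Apply this to each coordinate of $\phi g$ and integrate in $a$. This proves the first claim. Fubini's theorem applies because $sg$ is integrable, by the Cauchy–Schwarz inequality.

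For $u\in\mathbb R^d$, completing the square gives
$$\min_{z\in\mathbb R^M}\Big\{\iint(u^Ts-z^T\phi)^2g+\frac{\|z\|^2}M\Big\}=u^T(J-J_M)u .$$
The minimizer is $z=\Sigma^{-1}Gu$, for which $z^T\phi=u^T\psi$.

Polynomials are dense in $L^2$ of a finite measure on the compact set $\mathbb S\times\mathcal A$. Any fixed polynomial is available for large $M$, and its penalty tends to zero. The minimum therefore tends to zero, which proves both limits. ∎

**Lemma B3** (Hájek and Le Cam; see [16, §§3.10–3.11] and [17]). *Suppose that, under $\mathbb P_0$ and for every $t\in\mathbb R^d$,*
$$\log\frac{d\mathbb P_t}{d\mathbb P_0}=t^TZ_n-\tfrac12t^TJt+o_p(1),\qquad Z_n\Rightarrow\mathcal N(0,J),$$
*where $J$ is nonsingular. Let $\widehat t_n$ be any statistics.*

*(i) For $\mathcal L$ and $Y$ as in Theorem 2,*
$$\lim_{B\to\infty}\liminf_n\sup_{\|t\|\le B}\mathbb E_t\mathcal L(\widehat t_n-t)\ge\mathbb E\mathcal L(Y).$$

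*(ii) If $\widehat t_n-t\Rightarrow\mathcal N(0,J^{-1})$ under every $\mathbb P_t$, then $\widehat t_n=J^{-1}Z_n+o_p(1)$ under $\mathbb P_0$.*

*(iii) Suppose that $(\widehat t_n,Z_n)$ has a centred Gaussian limit under $\mathbb P_0$, in which the first component has covariance $V$ and the cross-covariance is $V'$. Then $\widehat t_n\Rightarrow\mathcal N(V't,V)$ under $\mathbb P_t$.*

## References

[1] R. G. Stansfield. Statistical theory of d.f. fixing. *J. IEE, Part IIIA* 94, 1947.

[2] Y. Wang and K. C. Ho. An asymptotically efficient estimator in closed-form for 3-D AOA localization using a sensor network. *IEEE Trans. Wireless Commun.* 14, 2015.

[3] B. Huang, T. Li, B. D. O. Anderson and C. Yu. A statistically modelling method for performance limits in sensor localization. arXiv:1109.2984, 2011.

[4] M. Ma and A. Xia. Performance analysis for wireless localization with random sensor network. arXiv:2601.06396, 2026.

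[5] S. Hu, G. Zeng, W. Xue, H. Fang and B. Mu. Theoretical guarantees for AOA-based localization: consistency and asymptotic efficiency. arXiv:2507.07647, 2025.

[6] M. Gavish and E. Fogel. Effect of bias on bearing-only target location. *IEEE Trans. Aerosp. Electron. Syst.* 26, 1990.

[7] M. Oispuu and M. Schikora. Multiple emitter localization using a realistic airborne array sensor. *Proc. Int. Conf. Information Fusion*, 2011.

[8] J. Chen and U. Mitra. Unimodality-constrained matrix factorization for non-parametric source localization. arXiv:1711.07457, 2017.

[9] A. Goldenshluger, A. Tsybakov and A. Zeevi. Optimal change-point estimation from indirect observations. *Ann. Statist.* 34:350–372, 2006.

[10] M. Woodroofe. Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* 43, 1972.

[11] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

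[12] P. J. Bickel. On adaptive estimation. *Ann. Statist.* 10, 1982.

[13] W. K. Newey. Adaptive estimation of regression models via moment restrictions. *J. Econometrics* 38, 1988.

[14] A. Greenleaf, M. Lassas and G. Uhlmann. On nonuniqueness for Calderón's inverse problem. *Math. Res. Lett.* 10, 2003.

[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[16] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] L. Le Cam and G. L. Yang. *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, 2000.
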